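# Costate extrapolation-based approximate optimal regulation of smooth systems with exact weight convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online actor-critic methods driven by the Bellman error typically guarantee only ultimate boundedness of the weight errors, under a rank condition that cannot be checked in advance. This paper develops a model-based update law for which these errors converge to zero, even when the basis cannot represent the optimal value function. The plant is assumed to be control affine, twice continuously differentiable, and identifiable from recorded data, with a continuously differentiable, radially unbounded value function. Convergence holds for all initial weights and all positive gains, under a rank condition on the basis alone. It is exponential if the optimal policy is locally Lipschitz or the plant is analytic. With enough sample points, the uniform error of the limit is arbitrarily close to the smallest that the basis permits. If this relative error is below one and adaptation is fast enough, the state converges exponentially from sublevel sets inside the approximation domain. The excess cost is then quadratic in that error, up to a term inversely proportional to the adaptation gain. Exact convergence requires one stored input signal per sample point. In the exponential case, finite-dimensional implementations attain arbitrarily small ultimate bounds on the weight errors without enlarging the basis.

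## I. Introduction

Reinforcement learning offers a way to solve an optimal regulation problem while the system is running. A critic maintains a linear-in-the-parameters estimate of the optimal value function, an actor maintains a policy, and both are adjusted to reduce the Bellman error (BE) [1]. As in adaptive control, the central question is whether the estimates converge. Early answers required persistence of excitation.

Concurrent learning replaces persistent excitation with a condition on recorded data [2]. Kamalapurkar, Walters, and Dixon [3], [4] combined it with the observation that a model allows the BE to be evaluated away from the trajectory. Theorem 1 of [3] states that the state and the estimation errors are uniformly ultimately bounded (UUB). That result has three limitations. It needs a rank condition along the evolving weight estimates, which, as its authors note, cannot in general be guaranteed beforehand. Its gain conditions depend on the unknown constant in that rank condition. Finally, its ultimate bound is positive even for an exact basis. Later versions of the method retain an excitation condition and the UUB conclusion (cf. [5] and, as recently as 2026, [6]).

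Other approaches address some of these issues. For known dynamics, a robustifying control term yields asymptotic stability in [7], with a critic that is still driven by the BE. Sum-of-squares policy iteration improves a given stabilizing policy [8]. Value iteration needs no such policy, but it uses excitation, and its accuracy is established as the basis grows [9]. In [10], a relative BE of size $\varepsilon$ is shown to certify a relative excess cost of at most $2\varepsilon/(1-\varepsilon)$, once such an approximation has been found. These results do not show that the weights of a fixed, inexact basis converge to a best approximation. Proposition 2 below exhibits an obstruction: global minimization of the BE can give a policy error of order $\sqrt\varepsilon$ when the basis admits an error of $\varepsilon$.

An alternative is to fit the gradient of the value function to costates. The idea goes back to dual heuristic programming [11] and underlies offline methods such as [12]–[15], whose guarantees take optimal open-loop data as given. An online method must generate these data itself, although the open-loop problems are nonconvex and no input with finite cost is known at the start.

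In this paper, each sample point is given a simulated trajectory that starts at rest at the origin. The initial state of this trajectory is moved to the sample point while its input descends the cost, and its costate drives the critic. The actor and critic weights are shown to converge *exactly* to the ideal weights, whatever the reconstruction error. Weight convergence needs no trajectory-dependent rank condition, no gain condition, and no initial stabilizing policy. For a sufficiently accurate basis and sufficiently fast adaptation, UUB of the state is replaced by exponential convergence, with a cost bound that includes the learning transient. The price, relative to [3], is a $C^2$ rather than locally Lipschitz plant, and a model simulation rather than a model evaluation at each sample point.

The design borrows the feedback parametrization of trajectories from [16] and the use of continuation from numerical optimal control (see [17]). The link between differentiability of the value function and optimality of extremals is due, on finite horizons, to Byrnes, Caroff, and Frankowska [18], [19]. The analysis proves the infinite-horizon version needed here, together with a compactness property that turns it into convergence of the update law.

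## II. Problem Formulation

The plant is
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m, \tag{1}$$
and the instantaneous cost is $r(x,u)=x^TQx+u^TRu$, with $Q$ and $R$ symmetric and positive definite. The optimal value $V^*(x)$ is the infimum of $\int_0^\infty r\,dt$ over inputs that regulate $x$ to the origin. Let $G=gR^{-1}g^T$ and $|u|_R^2=u^TRu$. Gradients are column vectors.

**Assumption 1.** The drift is $f=Y\theta^*$, where $\theta^*\in\mathbb R^p$ is unknown. The functions $Y$ and $g$ are known and $C^2$, and $Y(0)=0$. The function $V^*$ is $C^1$, positive definite, and radially unbounded, and it satisfies the Hamilton-Jacobi-Bellman equation
$$\nabla V^{*T}f+x^TQx-\tfrac14\nabla V^{*T}G\nabla V^*=0. \tag{2}$$

The conditions on $V^*$ are those used in [3], where radial unboundedness is implicit in Remark 1. The optimal policy is $u^*=-\frac12R^{-1}g^T\nabla V^*$. Completing the square in (2) gives
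$$\nabla V^*(x)^T\big(f(x)+g(x)u\big)+r(x,u)=|u-u^*(x)|_R^2. \tag{3}$$

Throughout, $L^2$ and $H^1$ are spaces of functions on $[0,\infty)$, and $\|\cdot\|$ is the $L^2$ norm. Functions in $H^1$ tend to zero at infinity and are bounded by their $H^1$ norm. The letter $C$ denotes constants that may change from line to line. If $\xi\in H^1$ solves (1) with input $\mu\in L^2$, then (3) yields
$$\int_s^\infty r(\xi,\mu)=V^*(\xi(s))+\int_s^\infty|\mu-u^*(\xi)|_R^2. \tag{4}$$

A solution of $\xi'=f(\xi)+g(\xi)u^*(\xi)$ on a right half-line is called an *optimal trajectory*. One exists from every point, by Peano's theorem and because $V^*$ decreases along solutions. By (3), it is bounded and has finite cost, so $\xi\in H^1$ and $u^*(\xi)\in L^2$. Peano's theorem also extends it backward over a short interval.

## III. System Identification

### A. Parameter estimation from recorded data

The identifiability condition is the one in [3]. As in the analysis there, the recorded data are available at $t=0$.

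**Assumption 2.** A recorded trajectory contains instants $t_1,\dots,t_M$ such that $\sum_jY(x(t_j))^TY(x(t_j))$ has rank $p$.

State derivatives are avoided by integration, as in [20]. Over a short recorded interval containing $t_j$, let $\mathcal Y_j=\int Y(x)\,dt$, and let $\mathcal X_j$ be the increment of $x$ minus $\int g(x)u\,dt$. Then $\mathcal X_j=\mathcal Y_j\theta^*$. By continuity, $\sum_j\mathcal Y_j^T\mathcal Y_j$ is invertible if the intervals are short enough. As in finite-time identification [21], the estimate
$$\hat\theta=\Big(\sum_j\mathcal Y_j^T\mathcal Y_j\Big)^{-1}\sum_j\mathcal Y_j^T\mathcal X_j \tag{5}$$
equals $\theta^*$ when the data are exact. Inexact and time-varying estimates are covered by part (ii) of Theorem 1.

### B. Local stabilization of the model

Let $A(\theta)$ be the Jacobian of $Y(x)\theta$ at $x=0$, and let $A=A(\theta^*)$ and $B=g(0)$.

**Lemma 1.** The pair $(A,B)$ is stabilizable.

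*Proof.* Suppose that $z^HA=\zeta z^H$ and $z^HB=0$, with $\operatorname{Re}\zeta\ge0$. Along an optimal trajectory from $y$, with $|y|\le1$ and $\mu=u^*(\xi)$,
$$\Big|\frac d{ds}\big(e^{-\zeta s}z^H\xi\big)\Big|\le\big|z^H\big(f(\xi)-A\xi+(g(\xi)-B)\mu\big)\big|\le Cr(\xi,\mu).$$
Integration gives $|z^Hy|\le CV^*(y)=o(|y|)$. Hence $z=0$, and the Hautus test applies. ∎

For $\theta$ near $\theta^*$, let $K(\theta)$ be the linear quadratic gain for $(A(\theta),B,Q,R)$. Then $A(\theta)-BK(\theta)$ is Hurwitz. The implicit function theorem, applied to the Riccati equation, shows that $K(\cdot)$ is smooth. This gain is used only in simulations and need not stabilize (1) away from the origin.

## IV. Approximate Optimal Control

### A. Value function approximation

Let $\chi$ be a closed ball centered at the origin.

**Assumption 3.** The basis $\sigma:\mathbb R^n\to\mathbb R^L$ has a locally Lipschitz Jacobian $\sigma'$ and satisfies $\sigma(0)=0$ and $\sigma'(0)=0$. Its components are linearly independent on $\chi$. A constant $\bar c>\max_\chi V^*$ is known.

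The known bounds on the ideal weights and the reconstruction error in [3] supply such a $\bar c$. The value estimate and the policy have the same form as in [3]:
$$\hat V=\hat W_c^T\sigma,\qquad \hat u(x,\hat W_a)=-\tfrac12R^{-1}g(x)^T\sigma'(x)^T\hat W_a. \tag{6}$$

Fix $\nu>0$. For $x\ne0$, let
$$S(x)=\frac{(G(x)+\nu I)^{1/2}}{2\sqrt{x^TQx}},\qquad \Phi=S\sigma'^T,\qquad b=S\nabla V^*.$$
Both $\Phi$ and $b$ are bounded on $\chi\setminus\{0\}$, the latter by (19) below. The relative reconstruction error and its best possible value are
$$E(W)=\sup_{x\in\chi\setminus\{0\}}|\Phi(x)W-b(x)|,\qquad \varepsilon^*=\min_WE(W). \tag{7}$$
The function $E$ is Lipschitz, and
$$|\hat u(x,W)-u^*(x)|_R^2\le E(W)^2\,x^TQx,\qquad x\in\chi. \tag{8}$$

**Assumption 4.** The sample points $x_1,\dots,x_N\in\chi\setminus\{0\}$ satisfy $\operatorname{rank}\,[\sigma'(x_1)\ \cdots\ \sigma'(x_N)]=L$.

This condition involves neither the plant nor the estimates. It can always be met with $N\le L$, because $\sigma'^TW\equiv0$ on $\chi$ implies $W=0$. It also follows from the rank condition of [3], whose $i$th regressor lies in the range of $\sigma'(x_i)$.

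Write $\Phi_i=\Phi(x_i)$ and $b_i=b(x_i)$. Select $a_i>0$ with $\sum_ia_i=1$, and select $\beta\ge0$. The *ideal weights* $W^*$ are the minimizer of
$$\Psi(W)=\sum_{i=1}^Na_i\,\psi\big(|\Phi_iW-b_i|^2\big),\qquad \psi(\tau)=\tfrac12\int_0^\tau e^{\beta s}ds. \tag{9}$$
The minimizer is unique, since $\nabla^2\Psi\succeq\sum_ia_i\Phi_i^T\Phi_i\succ0$. The choice $\beta=0$ gives least squares, and large $\beta$ approximates the minimax fit.

The next result shows that $W^*$ can be made nearly best on all of $\chi$. Part (a) is the optimal design argument of [22], used as in [23].

**Proposition 1.** Let Assumptions 1 and 3 hold.

(a) There are $N\le L(L+1)/2+1$ points and weights $a_i$, depending only on the known function $\Phi$, such that Assumption 4 holds and $\beta=0$ gives $E(W^*)\le(1+\sqrt{2L})\,\varepsilon^*$.

(b) Let $x_1,x_2,\dots$ be dense in $\chi\setminus\{0\}$, and let $\kappa>0$. For all large $N$, Assumption 4 holds, and the choices $a_i=1/N$ and $\beta\ge4\kappa^{-2}\log N$ give $E(W^*)\le\varepsilon^*+\kappa$.

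*Proof.* Let $E(W^\circ)=\varepsilon^*$.

(a) Let $M^\circ\succ0$ maximize the determinant over the closed convex hull of the matrices $\Phi(x)^T\Phi(x)$. First-order optimality gives $\operatorname{tr}\big((M^\circ)^{-1}\Phi^T\Phi\big)\le L$, so $\Phi^T\Phi\preceq LM^\circ$. By Carathéodory's theorem, some convex combination $M_1=\sum_ia_i\Phi_i^T\Phi_i$ with the stated number of terms satisfies $M_1\succeq M^\circ/2$.

The vector $(\Phi_i(W^*-W^\circ))_i$ is an orthogonal projection of $(b_i-\Phi_iW^\circ)_i$ in the inner product with weights $a_i$. Therefore $(W^*-W^\circ)^TM_1(W^*-W^\circ)\le\varepsilon^{*2}$, and $|\Phi(x)(W^*-W^\circ)|\le\sqrt{2L}\,\varepsilon^*$ for all $x$.

(b) By density, a fixed initial segment of the sequence satisfies Assumption 4. The inequality $\Psi(W^*)\le\Psi(W^\circ)$ gives
$$\max_{i\le N}|\Phi_iW^*-b_i|^2\le\varepsilon^{*2}+\beta^{-1}\log N\le(\varepsilon^*+\kappa/2)^2.$$
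On the initial segment, this bounds $|W^*|$ by a constant $C$ independent of $N$. The pairs $(\Phi_i,b_i)$ are dense in the bounded range of $(\Phi,b)$. For large $N$, every pair in this range is thus within $\kappa/(2+2C)$, in each component, of one of the first $N$ pairs. The claim follows. ∎

### B. Bias of the Bellman error

The BE $\delta(x,W)$ is the left side of (2) with $W^T\sigma$ in place of $V^*$. Minimizing it does not in general achieve the accuracy in Proposition 1, even with an exact model and a continuum of sample points.

**Proposition 2.** Let $\dot x=u\in\mathbb R^2$ and $Q=R=I$, and let $\chi$ be the unit disc. For each $\varepsilon\in(0,1]$, there is a basis with $L=2$ that satisfies Assumption 3 and has the following properties. Some $W$ gives $|\hat u-u^*|\le\varepsilon|x|$ on $\chi$. However, for every $q\in[1,\infty]$, every minimizer of $\|\delta(\cdot,W)\|_{L^q(\chi)}$ gives
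$$\sup_{x\ne0}\frac{|\hat u-u^*|}{|x|}\ge\frac{\sqrt\varepsilon}{23}.$$

*Proof.* Here $V^*=|x|^2$. Let $\vartheta$ be the polar angle. If $W^T\sigma=|x|^2\phi(\vartheta)$, then
$$\delta/|x|^2=1-\phi^2-\phi'^2/4,\qquad |\hat u-u^*|^2/|x|^2=(\phi-1)^2+\phi'^2/4.$$
Put $a=\sqrt\varepsilon/4$, take an integer $\ell\ge6/a$, and let
$$\sigma_1=|x|^2(1+\varepsilon\cos\vartheta),\qquad\sigma_2=|x|^2\big(1+(2a/\ell)\sin\ell\vartheta\big).$$
The weights $(1,0)$ have relative policy error at most $\varepsilon$. The weights $(0,1)$ give
$$|\delta|/|x|^2\le4a/\ell+4a^2/\ell^2+a^2\le\varepsilon/8.$$
By homogeneity and Hölder's inequality, the angular mean of $|\delta|/|x|^2$ is therefore at most $\varepsilon/8$ at a minimizer.

Let $W_0=W_1+W_2$. The angular mean of $\delta\cos\vartheta/|x|^2$ is $-W_0W_1\varepsilon$, so $|W_0W_1|\le1/8$. The angular mean of $|\hat u-u^*|^2/|x|^2$ is at least $(W_0-1)^2+a^2W_2^2/2$. If $W_0<1/2$, this exceeds $1/4$. Otherwise $|W_1|\le1/4$ and $W_2\ge1/4$, and it is at least $\varepsilon/512$. ∎

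### C. Learning based on extrapolated trajectories

For $y\in\mathbb R^n$ and $w\in L^2$, the model is simulated in an auxiliary time $s$:
$$\xi'=F(\xi,\mu):=Y(\xi)\theta+g(\xi)\mu,\qquad \mu=w-K(\theta)\xi,\qquad\xi(0)=y. \tag{10}$$
When $\xi\in H^1$, its cost is $J(y,w,\theta)=\int_0^\infty r(\xi,\mu)\,ds$. Its costate is the $H^1$ solution of
$$-\lambda'=(F_x-gK)^T\lambda+2Q\xi-2K^TR\mu, \tag{11}$$
where $F_x$ is the Jacobian of $F$ in its first argument. Define
$$\gamma=2R\mu+g(\xi)^T\lambda. \tag{12}$$

Each sample point carries a pair $(y_i,w_i)$. Let $J_i$, $\lambda_i$, and $\gamma_i$ denote the values of $J$, $\lambda(0)$, and $\gamma$ at $(y_i,w_i,\hat\theta)$. Let $\Pi$ be the orthogonal projection onto the closed subspace of $L^2$ in which the $w_i$ are stored. The pairs are updated by
$$\dot y_i=k\eta_y\max\{\bar c-J_i,0\}\,(x_i-y_i),\qquad \dot w_i=-k\eta_w\Pi\gamma_i, \tag{13}$$
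from $y_i(0)=0$ and $w_i(0)=0$. Thus $y_i$ advances toward $x_i$ only while the simulated cost is below $\bar c$. The critic and actor update laws are
$$\dot{\hat W}_c=-k\eta_c\sum_{i=1}^Na_ie^{\beta|z_i|^2}\Phi_i^Tz_i,\qquad z_i=\Phi_i\hat W_c-S(x_i)\lambda_i, \tag{14}$$
$$\dot{\hat W}_a=-k\eta_a(\hat W_a-\hat W_c). \tag{15}$$
All gains are positive, and $k$ sets the overall speed of adaptation.

In an implementation, $\hat\theta$ may vary with time, and $J_i$, $\lambda_i$, and $\gamma_i$ may contain additive errors, for example from truncation or quadrature. These signals are assumed measurable. Let $d(t)$ be $|\hat\theta(t)-\theta^*|$ plus the largest norm of the additive errors. The implementation is called *exact* if $d\equiv0$ and $\Pi=I$.

## V. Stability Analysis

The analysis first shows that the nonconvex cost $J$ has no spurious stationary points, and that nearly stationary points of bounded cost are nearly optimal. Assumption 1 is in force, and $\theta=\theta^*$ whenever $\theta$ is omitted.

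**Lemma 2.** Let $A_0$ be Hurwitz, let $\|\Delta\|\le\bar\Delta$, and let $h\in L^2$. The equation $\zeta'=(A_0+\Delta)\zeta+h$ with given $\zeta(0)$, and the equation $-\lambda'=(A_0+\Delta)^T\lambda+h$, have unique $H^1$ solutions. They satisfy
$$\|\zeta\|_{H^1}\le C(|\zeta(0)|+\|h\|),\qquad\|\lambda\|_{H^1}\le C\|h\|,$$
where $C$ depends only on $A_0$ and $\bar\Delta$.

*Proof.* Let $|e^{A_0s}|\le C_0e^{-2\alpha s}$. By the Gronwall and Cauchy-Schwarz inequalities, the transition matrix satisfies
$$|X(s,\tau)|\le C_0e^{-2\alpha(s-\tau)+C_0\bar\Delta\sqrt{s-\tau}}\le Ce^{-\alpha(s-\tau)},\qquad s\ge\tau.$$
The only bounded solution of the second equation is therefore $\lambda(\tau)=\int_\tau^\infty X(s,\tau)^Th(s)\,ds$. Young's inequality bounds $\zeta$ and $\lambda$ in $L^2$ and $L^\infty$. The equations then bound their derivatives in $L^2$. ∎

Let $\mathcal S_c$ be the set of pairs $(y,w)$ with $\xi\in H^1$ and $J(y,w)\le c$.

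**Lemma 3.** For each $c$, there are $\rho,C>0$ such that, on $\mathcal S_c$,
$$\|\xi\|_{H^1}+\|\mu\|+\|w\|+\|\lambda\|_{H^1}\le C\sqrt J. \tag{16}$$
On the $\rho$-neighborhood of $\mathcal S_c\times\{\theta^*\}$, the function $J$ is defined and $C^2$, with first and second derivatives bounded by $C$. Moreover, $\nabla_yJ=\lambda(0)$ and $\nabla_wJ=\gamma$.

*Proof.* By (4), $V^*(\xi(s))\le c$, so $\xi$ stays in a fixed compact set. The definition of $J$ and (10) then bound the first three terms in (16). Also, $F_x-gK=A-BK+\Delta$ with $|\Delta|\le C(|\xi|+|\mu|)$, so Lemma 2 bounds $\lambda$.

Consider the map
$$(\xi,y,w,\theta)\mapsto\big(\xi(0)-y,\ \xi'-Y(\xi)\theta-g(\xi)(w-K(\theta)\xi)\big)\in\mathbb R^n\times L^2,$$
for $\xi\in H^1$ and $\theta$ near $\theta^*$. Since $H^1\subset L^\infty$ and $Y(0)=0$, it is $C^2$, with derivatives bounded on bounded sets. By Lemma 2, its derivative in $\xi$ has a uniformly bounded inverse at the points given by $\mathcal S_c\times\{\theta^*\}$. The implicit function theorem thus applies with a uniform radius and uniform bounds, which proves the smoothness claim.

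A variation $(\delta y,h)$ of $(y,w)$ produces variations $\xi_h$ and $\mu_h=h-K\xi_h$, where
$$\xi_h'=(F_x-gK)\xi_h+gh,\qquad\xi_h(0)=\delta y.$$
Integrating $(\lambda^T\xi_h)'$ and using (11) gives $\delta J=\lambda(0)^T\delta y+\int_0^\infty\gamma^Th$. ∎

To compute the Hessian in $w$, add the vanishing term $\int\lambda^T(F-\xi')$ to $J$, with $\lambda$ held fixed. By (11), the second variation of $\xi$ drops out, leaving
$$\nabla_w^2J[h,h]=\underbrace{2\int_0^\infty r(\xi_h,\mu_h)}_{q_0(h)}+\underbrace{\int_0^\infty\lambda^T\big(F_{xx}[\xi_h,\xi_h]+2g_x[\xi_h]\mu_h\big)}_{q_1(h)}, \tag{17}$$
where $\xi_h(0)=0$. Since $h=\mu_h+K\xi_h$, there is $c_1>0$ with $q_0(h)\ge c_1\|h\|^2$.

Equations (10)–(12) can also be written as
$$\xi'=f+g\mu,\qquad-\lambda'=F_x^T\lambda+2Q\xi-K^T\gamma,\qquad\mu=\tfrac12R^{-1}(\gamma-g^T\lambda). \tag{18}$$
With $\gamma=0$, this is the Hamiltonian system of the maximum principle, a locally Lipschitz differential equation for $(\xi,\lambda)$. Its $H^1$ solutions are called *extremals*. They correspond to stationary points of $J(y,\cdot)$ through $y=\xi(0)$ and $w=\mu+K\xi$. Any *tail* $(\xi(s),w(s+\cdot))$ of a pair in $\mathcal S_c$ is again in $\mathcal S_c$, and its signals $\xi,\mu,\lambda,\gamma$ are the shifted ones.

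**Lemma 4.** The extremals are exactly the pairs $(\xi,\nabla V^*(\xi))$ in which $\xi$ is an optimal trajectory. In particular, the optimal trajectory from $y$ is unique, and $w^*(y)=u^*(\xi)+K\xi$ is the only stationary point of $J(y,\cdot)$. On each compact set,
$$C^{-1}|y|^2\le V^*(y)\le C|y|^2,\qquad|\nabla V^*(y)|\le C|y|. \tag{19}$$

*Proof.* By (4), the differentiable function $J(y,w)-V^*(y)$ is nonnegative and vanishes at every optimal trajectory. At such a point, $\gamma=0$ and $\lambda(0)=\nabla V^*(y)$. Applying this to all tails shows that $(\xi,\nabla V^*(\xi))$ is an extremal. Uniqueness for the Hamiltonian system makes the optimal trajectory unique.

By (16), $|y|+|\nabla V^*(y)|\le C\sqrt{V^*(y)}$ on compact sets. Near the origin, $V^*(y)\le J(y,0)=O(|y|^2)$. Together these give (19).

Conversely, let $(\xi,\lambda)$ be an extremal. At $(y,w)=(0,0)$, the form (17) equals $q_0$. Hence, for small $y$, the function $J(y,\cdot)$ is strictly convex on a fixed ball about $0$. For large $s$, both $w(s+\cdot)$ and, by (16), $w^*(\xi(s))$ are stationary points in that ball. They coincide, so $\lambda=\nabla V^*(\xi)$ for all large $s$.

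Let $s_0$ be the smallest time from which this equality holds, and suppose that $s_0>0$. On $[s_0,\infty)$, $\xi$ is an optimal trajectory. Extend it backward as an optimal trajectory $\tilde\xi$. By the first paragraph, $(\tilde\xi,\nabla V^*(\tilde\xi))$ solves the Hamiltonian system. It agrees with $(\xi,\lambda)$ at $s_0$, and hence also shortly before $s_0$. This contradicts the choice of $s_0$. ∎

**Lemma 5.** If $(y_j,w_j)\in\mathcal S_c$, $y_j\to y$, and $\|\nabla_wJ(y_j,w_j)\|\to0$, then $w_j\to w^*(y)$ in $L^2$.

*Proof.* In this proof, $\xi_j,\mu_j,\lambda_j,\gamma_j$ are the signals of the $j$th pair. By (16), every subsequence has a further subsequence along which $(\xi_j,\lambda_j)$ converges weakly in $H^1$ and locally uniformly. By (18), $\mu_j$ then converges in $L^2_{\rm loc}$, and the limit is an extremal. Lemma 4 identifies this limit, so $w_j\to w^*(y)$ in $L^2_{\rm loc}$. It remains to show that no cost escapes to $s=\infty$.

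Let $e_j=\lambda_j-\nabla V^*(\xi_j)$. The same compactness argument applies to the tails at arbitrary times $s_j$, and it gives $e_j(s_j)\to0$. Hence $\sup_s|e_j(s)|\to0$. Since $\mu_j-u^*(\xi_j)=\frac12R^{-1}(\gamma_j-g^Te_j)$, equations (3) and (19) give
$$\frac d{ds}V^*(\xi_j)\le-2\alpha V^*(\xi_j)+C\big(|\gamma_j|^2+|e_j|^2\big)$$
for some $\alpha>0$. Therefore $V^*(\xi_j(s))\le ce^{-2\alpha s}+o(1)$ as $j\to\infty$, uniformly in $s$. By (19),
$$\sup_{s\ge T}|\lambda_j(s)|\le Ce^{-\alpha T}+o(1).$$

A direct computation from (18) gives
$$(\lambda^T\xi)'=-2r(\xi,\mu)+\gamma^Tw+\lambda^T\big(f(\xi)-F_x\xi\big).$$
Here $|f(\xi)-F_x\xi|\le C(|\xi|^2+|\xi||\mu|)\le Cr(\xi,\mu)$. Integrating over $[T,\infty)$ and using $J\le c$ and (16),
$$\int_T^\infty r(\xi_j,\mu_j)\le C\Big(\sup_{s\ge T}|\lambda_j|+\|\gamma_j\|\Big)\le Ce^{-\alpha T}+o(1).$$
Since $|w_j|^2\le Cr(\xi_j,\mu_j)$, local convergence implies convergence in $L^2$. ∎

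**Lemma 6.** Suppose that $u^*$ is locally Lipschitz, or that $Y$ and $g$ are real analytic. Then $\nabla_w^2J(y,w^*(y))$ is coercive for every $y$.

*Proof.* The form $q=q_0+q_1$ in (17) is nonnegative because $w^*(y)$ is a minimizer. If $h_j\rightharpoonup h$, then $\xi_{h_j}\to\xi_h$ locally uniformly and $\mu_{h_j}\rightharpoonup\mu_h$. Since $\lambda(s)\to0$ as $s\to\infty$, it follows that $q_1(h_j)\to q_1(h)$.

Suppose that $q$ is not coercive, and take unit vectors $h_j\rightharpoonup h$ with $q(h_j)\to0$. Then $q_1(h)\le-c_1$, so $h\ne0$. Weak lower semicontinuity of $q_0$ gives $q(h)=0$. Each hypothesis now forces $h=0$, a contradiction.

Let $u^*$ be locally Lipschitz, and let $(\xi^\tau,\mu^\tau)$ correspond to $w^*(y)+\tau h$. By (4) and $q(h)=0$, the signal $v^\tau=\mu^\tau-u^*(\xi^\tau)$ is $o(\tau)$ in $L^2$. The trajectory satisfies
$$(\xi^\tau)'=(f+gu^*)(\xi^\tau)+g(\xi^\tau)v^\tau.$$
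On each bounded interval, Gronwall's inequality gives $\xi^\tau-\xi^0=o(\tau)$ uniformly, and then $\mu^\tau-\mu^0=o(\tau)$ in $L^2$. Thus $\xi_h=0$ and $\mu_h=0$, so $h=0$.

Let $Y$ and $g$ be analytic. Extend the optimal trajectory backward over a short interval, and extend $h$ by zero there. The Hessian of the extended problem is nonnegative, and by (17) its quadratic form vanishes at $h$. Hence $h$ is in its kernel; that is, the variation of $\gamma$ in the direction $h$ is zero. By (18), the variation of $(\xi,\lambda)$ solves the linearized Hamiltonian system, whose coefficients are analytic in $s$. So $\xi_h$ and $\mu_h$ are analytic. They vanish on the added interval, hence everywhere, and $h=0$. ∎

With the weight errors $\tilde W_c=W^*-\hat W_c$ and $\tilde W_a=W^*-\hat W_a$, these lemmas lead to the main result.

**Theorem 1.** Let Assumptions 1–4 hold. Fix arbitrary positive gains $\eta_y,\eta_w,\eta_c,\eta_a$ and arbitrary initial weights $\hat W_c(0),\hat W_a(0)$.

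(i) *Exact convergence.* In the exact implementation, for every $k>0$, the solution of (13)–(15) exists for all $t\ge0$, and $\tilde W_c(t)\to0$ and $\tilde W_a(t)\to0$. No condition on $\varepsilon^*$ is needed.

(ii) *Rate and robustness.* Suppose also that $u^*$ is locally Lipschitz, or that $Y$ and $g$ are real analytic. Then there are $d_0,\alpha,C>0$ and a compact set $\mathcal K\subset L^2$, independent of $k$, $\Pi$, and the errors, with the following property. If $\sup_td(t)\le d_0$ and $\sup_{w\in\mathcal K}\|w-\Pi w\|\le d_0$, then the solution exists for all $t\ge0$, and
$$|\tilde W_c(t)|+|\tilde W_a(t)|\le C\Big(e^{-\alpha kt}+\sup_{\tau\le t}e^{-\alpha k(t-\tau)}d(\tau)+d_\Pi\Big), \tag{20}$$
where $d_\Pi=\max_i\|(I-\Pi)w^*(x_i)\|$. In particular, the convergence in (i) is exponential.

(iii) *Regulation and cost.* Suppose that $E(W^*)<\bar E<1$, and let $0<c_0<c$ with $\{V^*\le c\}\subset\chi$. In the setting of (i), or in that of (ii) with $d_0$ reduced if necessary, there are $k_0,\alpha_x,C>0$ with the following property. For $k\ge k_0$ and $V^*(x(0))\le c_0$, the solution of (1) under the policy (6) remains in $\chi$ and satisfies
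$$|x(t)|\le Ce^{-\alpha_xt}|x(0)|,\qquad\int_0^\infty r(x,\hat u)\,dt\le\frac{1+C/k}{1-\bar E^2}\,V^*(x(0)). \tag{21}$$

*Proof.* The gain $k$ only rescales time in (13)–(15), so take $k=1$ in (i) and (ii). Fix $i$ and write $(y,w)=(y_i,w_i)$.

*Part (i).* Along (13), as long as $J\le\bar c$,
$$\dot J=-\eta_w\|\gamma_i\|^2+\lambda_i^T\dot y\le C(\bar c-J), \tag{22}$$
where (16) bounds $\lambda_i$. Since $J=0$ initially, $J<\bar c$ at every finite time. By Lemma 3, the vector field is bounded and Lipschitz on balls of a fixed radius about the points of $\mathcal S_{\bar c}$. The solution is therefore global.

The point $y$ moves monotonically along the segment from $0$ to $x_i$. It thus has a limit $y_\infty\in\chi$, and $\int_0^\infty|\dot y|\,dt\le|x_i|$. Integrating the equality in (22) shows that $\|\gamma_i\|^2$ is integrable in $t$. Since $\gamma_i$ is bounded and Lipschitz in $t$, Barbalat's lemma gives $\|\gamma_i\|\to0$.

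By Lemma 5, $w\to w^*(y_\infty)$, so $J\to V^*(y_\infty)<\bar c$. The factor $\bar c-J$ in (13) is then bounded away from zero, which forces $y_\infty=x_i$. Lemmas 3 and 4 give $\lambda_i\to\nabla V^*(x_i)$.

The sum in (14) is the gradient of (9) with $b_i$ replaced by $S(x_i)\lambda_i$. It is strongly monotone in $\hat W_c$, with modulus $\underline m=\lambda_{\min}(\sum_ia_i\Phi_i^T\Phi_i)>0$. At $\hat W_c=W^*$, it is a smooth function of the bounded vectors $\lambda_i$, and it vanishes when $\lambda_i=\nabla V^*(x_i)$ for all $i$. Hence, almost everywhere,
$$\begin{aligned}\tfrac d{dt}|\tilde W_c|&\le-\eta_c\underline m\,|\tilde W_c|+C\max_i|\lambda_i-\nabla V^*(x_i)|,\\ \tfrac d{dt}|\tilde W_a|&\le-\eta_a|\tilde W_a|+\eta_a|\tilde W_c|.\end{aligned} \tag{23}$$
This proves (i).

*Part (ii).* Let $(y^\circ,w^\circ)$ be the solution from (i), and let $w^*=w^*(x_i)$. Define $\mathcal K$ as the union over $i$ of the closures of the paths $w^\circ$. It is compact because these paths are continuous and convergent. It contains $w^*$, so $d_\Pi\le d_0$.

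By Lemma 6 and $V^*(x_i)<\bar c$, there are $m_0>0$ and a ball $U$ about $(x_i,w^*)$ on which $\nabla_w^2J\succeq m_0I$ and, for small $d_0$, $\bar c-J_i\ge m_0$. The vector $\tilde w=w-\Pi w^*$ lies in the range of $\Pi$. For $(y,w)\in U$ and small $d_0$,
$$\big\langle\nabla_wJ(x_i,w)-\nabla_wJ(x_i,\Pi w^*),\,\tilde w\big\rangle\ge m_0\|\tilde w\|^2.$$
Lemma 3 also gives
$$\|\nabla_wJ(x_i,\Pi w^*)\|\le Cd_\Pi,\qquad\|\gamma_i-\nabla_wJ(x_i,w)\|\le C(|y-x_i|+d).$$
Consequently, in $U$,
$$\begin{aligned}\tfrac d{dt}|y-x_i|&\le-\eta_ym_0|y-x_i|,\\ \tfrac d{dt}\|\tilde w\|&\le-\eta_wm_0\|\tilde w\|+C\big(|y-x_i|+d+d_\Pi\big).\end{aligned} \tag{24}$$
There is thus a smaller concentric open ball $U_0$ such that, for small $d_0$, a solution that enters $U_0$ never leaves $U$.

Choose $t_1$ with $(y^\circ(t_1),w^\circ(t_1))\in U_0$, and let $\omega=|y-y^\circ|+\|w-\Pi w^\circ\|$. As long as $(y,w,\hat\theta)$ is within $\rho$ of $(y^\circ,w^\circ,\theta^*)$, Lemma 3 gives
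$$\dot\omega\le C\big(\omega+\|(I-\Pi)w^\circ\|+d\big)\le C(\omega+2d_0),\qquad\omega(0)=0.$$
By Gronwall's inequality, for small $d_0$ the solution exists on $[0,t_1]$ and lies in $U_0$ at $t_1$. It is therefore global, and (24) holds for $t\ge t_1$.

Let $2\alpha$ be the smallest decay rate in (23) and (24), and let $D(t)$ be the expression in parentheses in (20). Then $d+d_\Pi\le D$, and $D(\tau)\le e^{\alpha(t-\tau)}D(t)$ for $\tau\le t$. It follows that an inequality $\dot\phi\le-2\alpha\phi+CD$ implies $\phi\le C'D$.

Applying this to (24) gives, for $t\ge t_1$,
$$|\lambda_i-\nabla V^*(x_i)|\le C\big(|y-x_i|+\|w-w^*\|+d\big)\le CD.$$
The resulting bound extends to $[0,t_1]$ after $C$ is enlarged. Applying the same implication to (23) proves (20).

*Part (iii).* By (i) or (ii), there are $E_1$ and $\tau_1$, independent of $k$, such that $E(\hat W_a(t))\le E_1$ for all $t$ and $E(\hat W_a(t))\le\bar E$ for $t\ge\tau_1/k$. While $x\in\chi$, equations (3) and (8) give
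$$\dot V^*\le-\big(1-E(\hat W_a)^2\big)\,x^TQx.$$
By (19), there is $C_1$ with $E_1^2x^TQx\le C_1V^*(x)$ on $\chi$. Choose
$$k_0>\frac{C_1\tau_1}{\log(c/c_0)}.$$
On $[0,\tau_1/k]$, it follows that $V^*(x(t))\le e^{C_1\tau_1/k}V^*(x(0))<c$. Afterward, $\dot V^*\le-(1-\bar E^2)x^TQx$. The state thus stays in $\chi$, and (19) gives the first bound in (21).

In particular, the total cost $\mathcal J$ is finite. By (4) and (8),
$$\mathcal J=V^*(x(0))+\int_0^\infty|\hat u-u^*|_R^2\,dt\le\Big(1+\frac{C_1\tau_1c}{c_0k}\Big)V^*(x(0))+\bar E^2\mathcal J,$$
which is the second bound. ∎

**Remark 1 (finite-dimensional implementation).** Let $\Pi$ project onto signals that are piecewise constant with step $h$ on $[0,T]$ and zero afterward. As $h\to0$ and $T\to\infty$, these projections converge strongly to $I$, and hence uniformly on $\mathcal K$. By (18), each $w^*(x_i)$ lies in $H^1$, and by (3) and (19) it decays exponentially. Thus $d_\Pi=O(h+e^{-\alpha_1T})$ for some $\alpha_1>0$.

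In the setting of (ii), update laws with $N(n+mT/h)+2L$ scalar states therefore have an ultimate weight error of order $h+e^{-\alpha_1T}+\limsup_{t\to\infty}d(t)$. Unlike the bound in [3], this can be made arbitrarily small with the basis held fixed.

**Remark 2 (the condition in part (iii) can always be met).** Since $\nabla_w^2J(0,0)$ is invertible and $w^*(y)\to0$ as $y\to0$, the implicit function theorem makes $w^*(y)$ a $C^1$ function near $0$. So $\nabla V^*(y)=\nabla_yJ(y,w^*(y))$ is $C^1$ there.

Mollifying $V^*$ away from the origin approximates it, in the weighted gradient norm of (7), by $C^2$ functions whose value and gradient vanish at $0$. These are in turn $C^2$ limits on $\chi$ of polynomials without constant or linear terms. Hence $\varepsilon^*\to0$ as $\ell\to\infty$ for the basis of monomials of degrees $2,\dots,\ell$. By Proposition 1(b), $\bar E$ can be made arbitrarily small.

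**Remark 3 (the threshold one cannot be raised).** Take $\dot x=u\in\mathbb R$, $Q=R=1$, $\chi=[-1,1]$, $\sigma=x^3$, and equally weighted sample points $\pm1$. Then $W^*=0$ and $E(W^*)=\sqrt{1+\nu}$, which is arbitrarily close to one. By symmetry, zero initial weights remain zero, and the state is not regulated.

## VI. Conclusion

Driving the critic with costates of simulated trajectories removes the bias of the BE. For a $C^2$ plant that is identifiable from recorded data and has a $C^1$, radially unbounded value function, the exact implementation brings the weights to their ideal values from any initial guess. The only rank condition on the sample points can be checked offline. The convergence is exponential and robust when the optimal policy is locally Lipschitz or the plant is analytic. When the relative error of the ideal weights is below one, fast adaptation also gives exponential regulation and the cost bound (21).

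The result does not cover plants that are only locally Lipschitz, which [3] allows. The thresholds $k_0$ and $d_0$ are shown to exist but are not computed from prior data.
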